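# A short proof of identifiability in Probabilistic Principal Component Analysis with self-masked missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

When the probability of recording a variable depends on its own value, the observed sample is biased and may fail to determine the underlying distribution. Sportisse, Boyer and Josse stated that probabilistic principal component analysis (PPCA) remains identifiable under such self-masking. We give a short, self-contained proof. For a pair of variables, divide the observed joint density by the product of the two observed univariate densities. The mechanisms cancel, and the logarithm of the ratio is quadratic. If the variables are correlated, its critical point is their mean and its inverse Hessian displays their variances and covariance. The original statement needs two corrections, concerning a degenerate case and rotations of the loading matrix, and we show that both are unavoidable. We also obtain consistent moment estimators, under the original assumptions, from one eigenvector equation.

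## 1 Introduction

What can be learned from incomplete data depends on why they are incomplete. In the terminology that goes back to Rubin [7], values are Missing Completely At Random (MCAR) when their absence is independent of the data, and Missing Not At Random (MNAR) when it depends on unobserved values. The basic MNAR mechanism is *self-masking*, where each variable governs its own chance of being recorded.

Identifiability is then delicate, even for Gaussian data. For one variable with a monotone mechanism, Miao et al. [5] show that the variance is identifiable but that the mean need not be. Further variables help. Brown [2] treats Gaussian vectors with a fully observed coordinate, and Tang et al. [9] and Mohan et al. [6] use the conditional law of an observed variable given a self-masked one. Li et al. [4] show that the auxiliary variables may themselves be incomplete. Their nonparametric result relies on integral equations, a completeness condition, and response probabilities bounded away from zero. The last requirement excludes logistic and probit self-masking of Gaussian data. For a known censoring rule, Bhattacharyya et al. [1] learn a Gaussian vector from its coordinates and pairs of coordinates.

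For the PPCA model [10], identifiability is Proposition 1 of Sportisse, Boyer and Josse [8]. Their proof also works with pairs. It first treats the MCAR variables and imports the MNAR variances from [5]. It then finds the MNAR means from conditional laws, the mechanisms from joint laws, and finally the two remaining kinds of covariance.

**Contributions.**

- We replace this chain of steps by one cancellation and the inversion of a $2\times2$ matrix. The means, variances and covariance of a correlated pair come out together, whichever variables are MNAR. No earlier identifiability result is used.
- The argument proves more. It needs neither an MCAR variable nor a known noise level. For a variable correlated with at least one other, the self-masking function may be arbitrary and unknown.
- We determine exactly for which link functions the mean and the mechanism are identifiable at all parameter values.
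- We give a short derivation of consistent moment estimators, with no small-noise limit.

Several ideas are borrowed. The reduction to pairs is in [8]. Our log-ratio is the classical pointwise mutual information. Its mixed derivative is the dependence function of Holland and Wang [3], which is well known to be unchanged by reweighting each variable. The point here is that the *whole* log-ratio is observable, and that it determines a correlated Gaussian pair. For a variable independent of all the others, the tail comparison and the counterexample follow ideas of [5], and we give both in full.

## 2 PPCA model with self-masked values: identifiability

**Setting.** The rows of the data matrix are identically distributed, so we consider one of them, written as a column vector:

$$
Y=\alpha+B^TW+\epsilon,\qquad W\sim\mathcal N(0,I_r),\quad \epsilon\sim\mathcal N(0,\sigma^2I_p). \tag{1}
$$

Here $W$ and $\epsilon$ are independent, $\sigma^2>0$, and $B\in\mathbb R^{r\times p}$ has rank $r<p$. Thus $Y\sim\mathcal N(\alpha,\Sigma)$ with $\Sigma=B^TB+\sigma^2I_p$.

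One observes a mask $\Omega\in\{0,1\}^p$ and the values $Y_j$ for which $\Omega_j=1$. In this section, for all $j\ne k$,

$$
\mathbb P(\Omega_j=1\mid Y)=\pi_j(Y_j),\qquad \mathbb P(\Omega_j=1)>0,\qquad \Omega_j\perp\!\!\!\perp\Omega_k\mid Y. \tag{2}
$$

The mechanisms of [8, Proposition 1] are the following special case, where $\mathcal M$ indexes the MNAR variables:

$$
\pi_m(y)=F_m(\phi_m^0+\phi_m^1y)\quad(m\in\mathcal M),\qquad \pi_j(y)=F_j(\phi_j)\quad(j\notin\mathcal M). \tag{3}
$$

A variable outside $\mathcal M$ may instead be fully observed, with $\pi_j=1$ and no parameter $\phi_j$.

The links $F_j:\mathbb R\to[0,1]$ are known and strictly monotone, hence positive. In [8] they are also said to have "finite support". We read this as bounded range, since a strictly monotone function vanishes at most once and [8] expressly allows the logistic link. Mechanisms that vanish outside an interval are covered by part (a) below.

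**Model identifiability.** A quantity is *identifiable* at a parameter value if it is the same for every parameter value that gives the same law of the observed data.

Call $Y_j$ *isolated* if $\Sigma_{jk}=0$ for all $k\neq j$. Call a link $F$ *reversible* if there are real numbers $a,b,c,\lambda$, with $c\ne0$, such that

$$
F(a+\lambda t)=e^{b+ct}F(t)\qquad\text{for almost every }t. \tag{4}
$$

The logistic link is reversible, since $F(-t)=e^{-t}F(t)$. The probit link is not: as $t\to+\infty$, the logarithm of the left side of (4), divided by $t$, tends to $0$ or $-\infty$, whereas that of the right side tends to $c$.

**Proposition 1.** *Assume (1) and (2). The following holds at every parameter value.*

*(a) With the functions $\pi_j$ arbitrary and unknown, all off-diagonal entries of $\Sigma$ are identifiable. So are $\alpha_j$, $\Sigma_{jj}$ and (almost everywhere) $\pi_j$, for every variable $Y_j$ that is not isolated.*

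*(b) Under (3), the whole matrix $\Sigma$ and the noise level $\sigma^2$ are identifiable, and $B$ is identifiable up to $B\mapsto QB$ with $Q$ orthogonal.*

*(c) Under (3), $\alpha_j$ and $\phi_j$ are identifiable for every $j$, except possibly when $j\in\mathcal M$, $Y_j$ is isolated and $F_j$ is reversible.*

The proof is in Appendix A. In particular, $(\alpha,\Sigma,\phi)$ is identifiable for all links, the logistic one included, as soon as each MNAR variable is correlated with some other variable.

The statement in [8] has no exception in (c), and has row permutations in place of orthogonal matrices in (b). Read literally, it is false on both counts, as the next two remarks show.

**Remark 2 (The exception is necessary for every reversible link).** Let $F_1$ satisfy (4). Take $\mathcal M=\{1\}$, the other variables fully observed, $\sigma^2=1$ and

$$
B=\begin{pmatrix}1&1&1&1\\-1&1&1&1\end{pmatrix}.
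$$

Every variable loads on every factor, yet $Y_1$ is isolated, with variance $3$. Set

$$
\alpha_1=-\frac bc+\frac{3c}2,\quad\phi_1=(0,1),\qquad\qquad \alpha_1'=-\frac bc-\frac{3c}2,\quad\phi_1'=(a,\lambda),
$$

and keep the other means fixed. The two densities of $Y_1$ satisfy $f_1(y)=e^{b+cy}f_1'(y)$, so (4) gives

$$
F_1(y)f_1(y)=F_1(a+\lambda y)f_1'(y)\quad\text{almost everywhere.}
$$

Integrating shows that $\mathbb P(\Omega_1=0)$ also agrees. Since $(Y_1,\Omega_1)$ is independent of the other variables, the two observed laws coincide, although $\alpha_1\neq\alpha_1'$. For the logistic link, this is the phenomenon of [5, Example 3] placed inside a PPCA model.

The proof in [8] tacitly excludes this case, because it divides by the covariance between an MNAR variable and a non-MNAR one. Part (c) covers every case in which that division is legitimate.

**Remark 3 (Rotations are necessary).** The matrices $B$ and $QB$ always give the same law of $Y$. For instance, $-B$ does, and it is not a row permutation of $B$ because the rows of $B$ are linearly independent.

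The conclusion of [8] is recovered after normalization. Require the rows of $B$ to be orthogonal, to have distinct norms, and to have a positive first nonzero entry. They are then eigenvectors of $B^TB$ for its $r$ simple positive eigenvalues, which are their squared norms. By (b), they are identifiable up to their order.

## 3 Estimators of the mean, variance and covariances

The estimation results of [8, Propositions 4, 5 and 8] do not require (2) or (3). They use a set $\mathcal J$ of $r$ pivot variables, disjoint from $\mathcal M$, and assume $\sigma^2$ known. For $j\in\mathcal J$ and $m\in\mathcal M$, Definition 3 of [8] introduces complete-case coefficients through a relation that can be written

$$
v^T(Y-\epsilon)=\gamma\qquad\text{on the event }\{\Omega_m=1\}. \tag{5}
$$

This event has positive probability. The vector $v$ is supported on $\mathcal J\cup\{m\}$, with $v_j=1$. The coefficients of [8] are the intercept $\gamma$ and the numbers $-v_k$ for $k\ne j$, all of which depend on $m$. We keep the following assumptions of [8].

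- **H1.** For each $m\in\mathcal M$, relation (5) holds with $v_m\neq0$, and $(v,\gamma)$ has a consistent estimator (A3 and Appendix B.2 of [8]).
- **H2.** The means, variances and covariances of the variables outside $\mathcal M$ have consistent estimators (A4 and A9 of [8]).

**Proposition 4.** *Under (1) and H1, for every $m\in\mathcal M$ and every $\ell$,*

$$
\alpha_m=\frac1{v_m}\Big(\gamma-\sum_{k\in\mathcal J}v_k\alpha_k\Big),\qquad
\Sigma_{\ell m}=\frac1{v_m}\Big(\sigma^2v_\ell-\sum_{k\in\mathcal J}v_k\Sigma_{k\ell}\Big). \tag{6}
$$

*If H2 also holds, plugging estimators into (6), first for $\ell\notin\mathcal M$ and then for $\ell\in\mathcal M$, gives consistent estimators of $\alpha$ and $\Sigma$.*

The proof is in Appendix B. The mean estimator is that of [8]. The variance and covariance estimators differ from theirs, and do not require $\sigma^2\to0$. As in [8], H1 is a hypothesis. We do not claim that ordinary least squares satisfies it, and Proposition 1 does not use it.

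## Conclusion

Self-masking changes the observed densities but preserves the pointwise mutual information of each pair of variables. For a correlated Gaussian pair, this function determines the distribution. The form of the mechanism is therefore needed only for isolated variables, and the low-rank structure only to pass from $\Sigma$ to $(\sigma^2,B)$. It would be interesting to study estimators obtained by fitting the quadratic log-ratio directly.

## A Proof of Proposition 1

### A.1 The case of two variables

**Lemma 5.** *Under (1) and (2), $\Sigma_{jk}$ is identifiable for $j\ne k$. If it is nonzero, then $\alpha_j,\alpha_k,\Sigma_{jj},\Sigma_{kk}$ are identifiable too.*

*Proof.* Let $\mu$ and $S$ be the mean and covariance matrix of $(Y_j,Y_k)$, and let $D$ be the diagonal part of $S$. Write $f_j,f_k,f_{jk}$ for the Gaussian densities of $Y_j$, $Y_k$ and the pair.

The observed law determines the measures $\mathbb P(Y_j\in\cdot\,,\ \Omega_j=1)$ and $\mathbb P((Y_j,Y_k)\in\cdot\,,\ \Omega_j=\Omega_k=1)$. By (2), their densities are

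$$
g_j(x)=\pi_j(x)f_j(x),\qquad g_{jk}(x,y)=\pi_j(x)\pi_k(y)f_{jk}(x,y).
$$

Define $g_k$ likewise. The set of $z=(x,y)^T$ with $g_j(x)g_k(y)>0$ has positive Lebesgue measure, and on it

$$
\log\frac{g_{jk}(x,y)}{g_j(x)g_k(y)}=\log\frac{f_{jk}(x,y)}{f_j(x)f_k(y)}=\text{const}+\frac12(z-\mu)^TH(z-\mu),\qquad H=D^{-1}-S^{-1}. \tag{7}
$$

Polynomials that agree on a set of positive measure are equal. So the polynomial in (7) is identifiable, and with it its Hessian $H$.

If $H=0$, then $S=D$ and $\Sigma_{jk}=0$. Otherwise $\Sigma_{jk}\neq0$, and $N=S-D=\Sigma_{jk}\begin{pmatrix}0&1\\1&0\end{pmatrix}$ is invertible. From $H=D^{-1}NS^{-1}$ we get

$$
H^{-1}=SN^{-1}D=D+DN^{-1}D=
\begin{pmatrix}\Sigma_{jj}&\Sigma_{jj}\Sigma_{kk}/\Sigma_{jk}\\ \Sigma_{jj}\Sigma_{kk}/\Sigma_{jk}&\Sigma_{kk}\end{pmatrix}.
$$

The diagonal gives the two variances, and the off-diagonal entry then gives $\Sigma_{jk}$. Finally, $\mu$ is the unique critical point of the polynomial in (7). ∎

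### A.2 The general case

Apply Lemma 5 to every pair. Together with $\pi_j=g_j/f_j$, this proves (a).

Now assume (3), and let primes denote a second parameter value with the same observed law. For every $j$,

$$
\pi_jf_j=\pi_j'f_j'\qquad\text{almost everywhere.} \tag{8}
$$

**Variance of an isolated variable.** The function $\pi_j$ is positive and monotone, so $f_j/f_j'=\pi_j'/\pi_j\le1/\pi_j$ is essentially bounded on a half-line. If $\Sigma_{jj}>\Sigma_{jj}'$, this ratio of Gaussian densities would tend to infinity in both directions. Hence $\Sigma_{jj}\le\Sigma_{jj}'$, and equality follows by symmetry. With (a), this gives $\Sigma=\Sigma'$.

**Mean of an isolated variable.** Suppose $\alpha_j\ne\alpha_j'$. As the variances agree, (8) reads $\pi_j'(y)=e^{b+cy}\pi_j(y)$ for some $b$ and some $c\neq0$. Since $\pi_j'\le1$, the positive function $\pi_j$ cannot be constant. So $j\in\mathcal M$ and $\phi_j^1\ne0$, and the substitution $t=\phi_j^0+\phi_j^1y$ shows that $F_j$ is reversible. This is the exception in (c).

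**Mechanism parameters.** Outside that exception we have $f_j=f_j'$, so $\pi_j=\pi_j'$ almost everywhere by (8). Since $F_j$ is injective, its arguments in (3) agree almost everywhere, and $\phi_j=\phi_j'$. This proves (c).

**Loading matrix.** Since $r<p$, the number $\sigma^2$ is the smallest eigenvalue of $\Sigma$, so it is identifiable. Hence $B^TB=B'^TB'$, that is, $\|Bx\|=\|B'x\|$ for all $x\in\mathbb R^p$. As $B$ maps onto $\mathbb R^r$, the rule $Bx\mapsto B'x$ defines a linear isometry $Q$ of $\mathbb R^r$, and $B'=QB$. This proves (b). ∎

## B Proof of Proposition 4

By (1) and (5), the Gaussian variable $v^T\alpha+(Bv)^TW$ equals $\gamma$ with positive probability. It is therefore constant, so $Bv=0$ and $v^T\alpha=\gamma$. Consequently

$$
\Sigma v=B^TBv+\sigma^2v=\sigma^2v.
$$

Solving $v^T\alpha=\gamma$ for $\alpha_m$, and row $\ell$ of this equation for $\Sigma_{\ell m}$, gives (6).

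For $\alpha_m$, and for $\Sigma_{\ell m}$ with $\ell\notin\mathcal M$, every quantity on the right of (6) has a consistent estimator by H1 and H2. Since $v_m\ne0$, the plug-in estimators are consistent by continuity. In particular, $\Sigma_{k\ell}$ is now consistently estimated for all $k\in\mathcal J$ and $\ell\in\mathcal M$. The same argument then applies to (6) with $\ell\in\mathcal M$. ∎
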